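# AN ELEMENTARY PROOF OF PERTURBATION ESTIMATES FOR PRINCIPAL ANGLES IN AN A-BASED SCALAR PRODUCT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Knyazev and Argentati bounded the changes in the sines and cosines of the principal angles between two subspaces of equal dimension under perturbations that preserve the dimension. Their estimates hold in the scalar product given by any symmetric positive definite matrix $A$, and their constants reflect the direction of the perturbation. We derive these estimates, with the same constants, directly from the definition of the angles. The proof applies the triangle inequality to one test vector and treats sine and cosine together. It uses neither the singular value decomposition nor any perturbation theorem for singular values. Two examples explain the correction of a misprint in the original statement and show that the constants cannot be carried over to the corresponding weak majorization bounds.

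**Key words.** principal angles, canonical correlations, gap between subspaces, scalar product, perturbation analysis

## 1. Introduction.

Let $A\in R^{n\times n}$ be symmetric positive definite, and equip $R^n$ with the scalar product $(x,y)_A=y^TAx$ and the norm $\|x\|_A$. Unless stated otherwise, the words *unit* and *orthogonal* refer to this scalar product, and $P_{\mathcal F}$ is the orthogonal projector onto a subspace $\mathcal F$. The symbol $\|\cdot\|$ without a subscript is the Euclidean or spectral norm.

Take subspaces $\mathcal F$ and $\mathcal G$ with

$$p=\dim\mathcal F\ \ge\ \dim\mathcal G=q\ge1 .$$

Their *principal angles* $\theta_k\in[0,\pi/2]$ and *principal vectors* $u_k,v_k$ are found successively, for $k=1,\dots,q$, from

$$\cos\theta_k=\max_{u,v}\,(u,v)_A=(u_k,v_k)_A. \tag{1.1}$$

Here $u$ runs over the unit vectors of $\mathcal F$ orthogonal to $u_1,\dots,u_{k-1}$, and $v$ over the unit vectors of $\mathcal G$ orthogonal to $v_1,\dots,v_{k-1}$. The definition is symmetric in the two subspaces. Since the admissible sets shrink, $\theta_{\min}=\theta_1\le\dots\le\theta_q=\theta_{\max}$. We write

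$$\sigma_k=\cos\theta_k,\qquad \mu_k=\sin\theta_k,$$

and, if $p=q$,

$$\operatorname{gap}_A(\mathcal F,\mathcal G)=\sin\theta_{\max}\{\mathcal F,\mathcal G\}.$$

For $A=I$, the sensitivity of the angles was studied by Björck and Golub [1], Wedin [8], Sun [7], and Golub and Zha [2]. Knyazev and Argentati [4] allowed a general $A$ and improved the constants. Their perturbation theorems, Theorems 5.3 and 5.4 of [4] and the matrix versions 5.6 and 5.7, are the subject of this paper.

The only earlier proof with these constants that we know is the one in [4]. It first represents the sines, the cosines and the constants by singular values of several matrices involving $A^{1/2}$. It then splits a matrix into a product and a remainder, and applies two singular value inequalities, one for sums and one for products. This is done for the cosine and repeated for the sine. There are shorter arguments with projectors, see [4, Remark 5.3] and [5, Theorem 3.2], but they also rest on perturbation theory for singular values, and their constants are in general larger.

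We avoid both the singular value representations and the two inequalities. A single dimension count gives a vector that lies in the span of the first $k$ perturbed principal vectors and projects into the span of the last $q-k+1$ unperturbed ones. The estimate is then the triangle inequality for this vector.

The ingredients have known sources. The biorthogonality of principal vectors is classical, see [1]. The dimension count is the device behind the Courant–Fischer and Weyl theorems [3, Chapter 4], used here across two different subspaces. Our splitting of the test vector is the vector form of identity (5.2) of [4], and the observation that locates its remainder, and so determines the constants, is due to [4]. A reduction to individual vectors is also used for Ritz values in [6, Section 5]. Our contribution is the short route from (1.1) to the estimates, on which no result of these works is assumed.

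Section 2 derives the one property of principal vectors that we need. Section 3 proves the estimates, and Section 4 gives two examples. The proofs do not depend on the remarks or the examples. As in [4], we work over the reals.

## 2. Sine and Cosine in a Basis of Principal Vectors.

The vectors $v_1,\dots,v_q$ form an orthonormal basis of $\mathcal G$. In this basis, the components of a vector along $\mathcal F$ and orthogonal to $\mathcal F$ are easy to measure.

**LEMMA 2.1.** *Let $\dim\mathcal F\ge\dim\mathcal G=q\ge 1$ and $y=\sum_{i=1}^q\eta_iv_i$. Then*

$$\|P_{\mathcal F}y\|_A^2=\sum_{i=1}^q\sigma_i^2\eta_i^2,\qquad \|(I-P_{\mathcal F})y\|_A^2=\sum_{i=1}^q\mu_i^2\eta_i^2. \tag{2.1}$$

*In particular, with maxima taken over unit vectors $y\in\mathcal G$,*

$$\cos\theta_{\min}\{\mathcal G,\mathcal F\}=\max\|P_{\mathcal F}y\|_A,\qquad \sin\theta_{\max}\{\mathcal G,\mathcal F\}=\max\|(I-P_{\mathcal F})y\|_A. \tag{2.2}$$

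*Proof.* Let $w\in\mathcal F$ be a unit vector orthogonal to $u_1,\dots,u_k$. The vector $u_k\cos t+w\sin t$ is admissible at step $k$ of (1.1), so its scalar product with $v_k$ is largest at $t=0$. Differentiation gives $(w,v_k)_A=0$. For $i<k$, the same argument at step $i$, applied to $v_i\cos t+v_k\sin t$, gives $(u_i,v_k)_A=0$. Hence $P_{\mathcal F}v_k=\sigma_ku_k$. The first formula in (2.1) follows because the $u_k$ are orthonormal, and the second follows by the Pythagorean theorem. □

**REMARK 2.1.** For $p=q$, the gap is often defined as $\|P_{\mathcal F}-P_{\mathcal G}\|_A$. It is classical that this equals $\delta=\sin\theta_{\max}$, and (2.2) gives a quick check. Using (2.2) in both orders and taking an adjoint, we see that $(I-P_{\mathcal G})P_{\mathcal F}$ and $P_{\mathcal G}(I-P_{\mathcal F})$ both have norm $\delta$. The two terms on the right of

$$(P_{\mathcal F}-P_{\mathcal G})x=(I-P_{\mathcal G})P_{\mathcal F}x-P_{\mathcal G}(I-P_{\mathcal F})x$$

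are orthogonal, with norms at most $\delta\|P_{\mathcal F}x\|_A$ and $\delta\|(I-P_{\mathcal F})x\|_A$. Thus the left side has norm at most $\delta\|x\|_A$, and equality holds for $x=u_q$.

**REMARK 2.2.** Lemma 2.1 also contains the formula behind the sine-based algorithm of [1] and [4, Theorem 4.3]. Let the columns of $Q$ be an orthonormal basis of $\mathcal G$, and put $B=(I-P_{\mathcal F})Q$. Write $v_k=Qz_k$, so that the $z_k$ are orthonormal in the Euclidean sense. The second formula in (2.1) then says that $B^TAB=\sum_k\mu_k^2z_kz_k^T$.

## 3. Perturbation of Principal Angles.

We first keep $\mathcal F$ fixed and replace $\mathcal G$ by a subspace $\widetilde{\mathcal G}$ of the same dimension $q\le\dim\mathcal F$. Following [4], we describe the direction of the perturbation by the subspaces

$$\mathcal N=(\mathcal G+\widetilde{\mathcal G})\cap\mathcal G^{\perp},\qquad \widetilde{\mathcal N}=(\mathcal G+\widetilde{\mathcal G})\cap\widetilde{\mathcal G}^{\perp},$$

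and define the constants

$$C(\mathcal F;\mathcal G,\widetilde{\mathcal G})=\max\left\{\cos\theta_{\min}\{\mathcal N,\mathcal F\},\ \cos\theta_{\min}\{\widetilde{\mathcal N},\mathcal F\}\right\},$$

$$S(\mathcal F;\mathcal G,\widetilde{\mathcal G})=\max\left\{\sin\theta_{\max}\{\mathcal N,\mathcal F\},\ \sin\theta_{\max}\{\widetilde{\mathcal N},\mathcal F\}\right\}.$$

If $\widetilde{\mathcal G}=\mathcal G$, we set both constants to zero. Otherwise $\mathcal N$ and $\widetilde{\mathcal N}$ have dimension $\dim(\mathcal G+\widetilde{\mathcal G})-q$, which lies between $1$ and $q$, so (2.2) applies with either of them in place of $\mathcal G$.

The next statement comprises Lemmas 5.1 and 5.2 of [4].

**LEMMA 3.1.** *Let $\dim\mathcal F\ge\dim\mathcal G=\dim\widetilde{\mathcal G}=q\ge1$. Let $\sigma_k,\mu_k$ be the cosines and sines of the principal angles for the pair $\mathcal F,\mathcal G$, and $\widehat\sigma_k,\widehat\mu_k$ those for $\mathcal F,\widetilde{\mathcal G}$. Then, for $k=1,\dots,q$,*

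$$|\sigma_k-\widehat\sigma_k|\le C(\mathcal F;\mathcal G,\widetilde{\mathcal G})\operatorname{gap}_A(\mathcal G,\widetilde{\mathcal G}),\qquad |\mu_k-\widehat\mu_k|\le S(\mathcal F;\mathcal G,\widetilde{\mathcal G})\operatorname{gap}_A(\mathcal G,\widetilde{\mathcal G}).$$

*Proof.* Let $(T,s,c)$ stand for $(P_{\mathcal F},\sigma,C)$ or for $(I-P_{\mathcal F},\mu,S)$. Let $v_i\in\mathcal G$ and $\widehat v_i\in\widetilde{\mathcal G}$ be the principal vectors of the two pairs. In the sine case, reverse the numbering of the angles and vectors of both pairs. Then $s_i$ and $\widehat s_i$ are nonincreasing in either case.

A system of $k-1$ homogeneous linear equations in $k$ unknowns has a nonzero solution, so there is a unit vector

$$x\in\operatorname{span}\{\widehat v_1,\dots,\widehat v_k\},\qquad x\perp v_1,\dots,v_{k-1}.$$

Write $x=y+z$ with $y=P_{\mathcal G}x$. Then $y\in\operatorname{span}\{v_k,\dots,v_q\}$ and $z\in\mathcal N$. Applying (2.1) to $x$ and $y$, and (2.2) to $z$, we obtain

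$$\widehat s_k\ \le\ \|Tx\|_A\ \le\ \|Ty\|_A+\|Tz\|_A\ \le\ s_k\|y\|_A+c\,\|z\|_A. \tag{3.1}$$

Here $\|y\|_A\le1$, and $\|z\|_A=\|(I-P_{\mathcal G})x\|_A\le\operatorname{gap}_A(\mathcal G,\widetilde{\mathcal G})$ by (2.2). This bounds $\widehat s_k-s_k$ as required. Exchanging $\mathcal G$ and $\widetilde{\mathcal G}$ changes neither $c$ nor the gap, and gives the same bound for $s_k-\widehat s_k$. □

**REMARK 3.1.** Inequality (3.1) gives slightly more than the lemma. Since $y\perp z$, we have $\|y\|_A=\cos\varphi$ and $\|z\|_A=\sin\varphi$ for some angle $\varphi$ between $0$ and $\theta_{\max}\{\mathcal G,\widetilde{\mathcal G}\}$. Therefore

$$\widehat s_k\le\max_{0\le\varphi\le\theta_{\max}\{\mathcal G,\widetilde{\mathcal G}\}}\left(s_k\cos\varphi+c\sin\varphi\right).$$

The right side is strictly less than $s_k+c\operatorname{gap}_A(\mathcal G,\widetilde{\mathcal G})$ whenever both terms of this sum are positive.

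We now perturb both subspaces and obtain Theorems 5.3 and 5.4 of [4].

**THEOREM 3.2.** *Let $\mathcal F,\mathcal G,\widetilde{\mathcal F},\widetilde{\mathcal G}$ all have dimension $q\ge1$. Let $\sigma_k,\mu_k$ and $\widetilde\sigma_k,\widetilde\mu_k$ be the cosines and sines of the principal angles, in the $A$-based scalar product, for the pairs $\mathcal F,\mathcal G$ and $\widetilde{\mathcal F},\widetilde{\mathcal G}$. Then, for $k=1,\dots,q$,*

$$|\sigma_k-\widetilde\sigma_k|\le c_1\operatorname{gap}_A(\mathcal G,\widetilde{\mathcal G})+c_2\operatorname{gap}_A(\mathcal F,\widetilde{\mathcal F}), \tag{3.2}$$

$$|\mu_k-\widetilde\mu_k|\le c_3\operatorname{gap}_A(\mathcal G,\widetilde{\mathcal G})+c_4\operatorname{gap}_A(\mathcal F,\widetilde{\mathcal F}), \tag{3.3}$$

*where*

$$c_1=C(\mathcal F;\mathcal G,\widetilde{\mathcal G}),\quad c_2=C(\widetilde{\mathcal G};\mathcal F,\widetilde{\mathcal F}),\quad c_3=S(\mathcal F;\mathcal G,\widetilde{\mathcal G}),\quad c_4=S(\widetilde{\mathcal G};\mathcal F,\widetilde{\mathcal F}).$$

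*Proof.* Apply Lemma 3.1 to the change from $\mathcal G$ to $\widetilde{\mathcal G}$ with $\mathcal F$ fixed, then to the change from $\mathcal F$ to $\widetilde{\mathcal F}$ with $\widetilde{\mathcal G}$ fixed, and add the bounds. □

**REMARK 3.2.** The constants $c_1,\dots,c_4$ are exactly those of [4]. In displays (5.8), (5.9), (5.11) and (5.12) of that preprint, however, $c_1$ and $c_3$ multiply the perturbation of $\mathcal F$, while $c_2$ and $c_4$ multiply that of $\mathcal G$. This is a misprint: the proofs in [4] give the pairing stated here, and Example 4.1 shows that the other pairing is false.

It remains to pass from subspaces to matrices that span them. For a nonzero matrix $G$ with $n$ rows, let $m(G)$ be the minimum of $\|Ga\|_A$ over vectors $a$ in the row space of $G$ with $\|a\|=1$. The $A$-based condition number of $G$ is

$$\kappa_A(G)=\|A^{1/2}G\|/m(G),$$

the ratio of the largest to the smallest nonzero singular value of $A^{1/2}G$. The next result gives Theorems 5.6 and 5.7 of [4]. Its proof is the standard gap estimate of [8] and [4, Lemma 5.5], written without a polar decomposition.

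**THEOREM 3.3.** *In Theorem 3.2, let the four subspaces be the column spaces of matrices $F,G,\widetilde F,\widetilde G$ of rank $q$, where $\widetilde F$ has the size of $F$ and $\widetilde G$ the size of $G$. Put*

$$\varepsilon_F=\kappa_A(F)\frac{\|A^{1/2}(F-\widetilde F)\|}{\|A^{1/2}F\|},\qquad \varepsilon_G=\kappa_A(G)\frac{\|A^{1/2}(G-\widetilde G)\|}{\|A^{1/2}G\|}.$$

*Then, for $k=1,\dots,q$,*

$$|\sigma_k-\widetilde\sigma_k|\le c_1\varepsilon_G+c_2\varepsilon_F,\qquad |\mu_k-\widetilde\mu_k|\le c_3\varepsilon_G+c_4\varepsilon_F .$$

*Proof.* Every unit vector $y\in\mathcal G$ can be written as $y=Ga$ with $\|a\|\le1/m(G)$. Since $\widetilde Ga\in\widetilde{\mathcal G}$,

$$\|(I-P_{\widetilde{\mathcal G}})y\|_A\le\|Ga-\widetilde Ga\|_A\le\|A^{1/2}(G-\widetilde G)\|/m(G)=\varepsilon_G .$$

By (2.2), $\operatorname{gap}_A(\mathcal G,\widetilde{\mathcal G})\le\varepsilon_G$. Likewise $\operatorname{gap}_A(\mathcal F,\widetilde{\mathcal F})\le\varepsilon_F$. Substitute these bounds into (3.2) and (3.3). □

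## 4. Examples.

In both examples $A=I$, and $e_i$ denotes the $i$th coordinate vector.

**EXAMPLE 4.1.** We show that the pairing of the constants matters. In $R^2$, for a small $t>0$, take

$$\mathcal F=\operatorname{span}\{e_1\},\qquad \widetilde{\mathcal F}=\operatorname{span}\{e_1\cos t+e_2\sin t\},$$

and let $\mathcal G,\widetilde{\mathcal G}$ be the two coordinate axes in either order. Then

$$\operatorname{gap}_A(\mathcal F,\widetilde{\mathcal F})=\sin t,\qquad \operatorname{gap}_A(\mathcal G,\widetilde{\mathcal G})=1,\qquad c_1=c_3=1.$$

The constants $c_2$ and $c_4$ are determined by the angles that $e_2$ and $-e_1\sin t+e_2\cos t$ make with $\widetilde{\mathcal G}$.

- If $\widetilde{\mathcal G}=\operatorname{span}\{e_1\}$, then $c_2=\sin t$ and $|\sigma_1-\widetilde\sigma_1|=\cos t$.
- If $\widetilde{\mathcal G}=\operatorname{span}\{e_2\}$, then $c_4=\sin t$ and $|\mu_1-\widetilde\mu_1|=\cos t$.

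With the two gaps interchanged, (3.2) in the first case and (3.3) in the second would read $\cos t\le2\sin t$, which fails for small $t$. The interchanged matrix bounds fail too: if the matrices are the unit vectors above, their right sides tend to zero with $t$.

**EXAMPLE 4.2.** Our proof treats one index at a time, and one may ask whether the same constants control all the changes together. By [5, Theorem 3.2], the changes $|\sigma_k-\widehat\sigma_k|$ are weakly majorized by the sines of the angles between $\mathcal G$ and $\widetilde{\mathcal G}$. That is, for every $j$, the sum of the $j$ largest changes is at most the sum of the $j$ largest sines. The same holds for $|\mu_k-\widehat\mu_k|$. After that theorem, the authors note that they were unable to bring in the constants of Lemma 3.1. In fact, these constants cannot be inserted as factors on the right side.

In $R^4$, take

$$\mathcal F=\operatorname{span}\{e_1+e_2,\ e_3+e_4\},\qquad \mathcal G=\operatorname{span}\{e_1,e_2\},\qquad \widetilde{\mathcal G}=\operatorname{span}\{e_1,e_3\}.$$

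The principal angles are as follows.

| pair | $\theta_1$ | $\theta_2$ |
|---|---|---|
| $\mathcal F,\mathcal G$ | $0$ | $\pi/2$ |
| $\mathcal F,\widetilde{\mathcal G}$ | $\pi/4$ | $\pi/4$ |
| $\mathcal G,\widetilde{\mathcal G}$ | $0$ | $\pi/2$ |

The lines $\mathcal N=\operatorname{span}\{e_3\}$ and $\widetilde{\mathcal N}=\operatorname{span}\{e_2\}$ both make the angle $\pi/4$ with $\mathcal F$, so $C=S=1/\sqrt2$. Both estimates of Lemma 3.1 are attained, since

$$|\sigma_2-\widehat\sigma_2|=|\mu_1-\widehat\mu_1|=1/\sqrt2 .$$

For the sums, however,

$$\sum_{k=1}^2|\sigma_k-\widehat\sigma_k|=\sum_{k=1}^2|\mu_k-\widehat\mu_k|=1>\frac1{\sqrt2}=\frac1{\sqrt2}\sum_{k=1}^2\sin\theta_k\{\mathcal G,\widetilde{\mathcal G}\}.$$

## 5. Conclusion.

- For subspaces of equal dimension and any $A$-based scalar product, the perturbation theorems of [4], with the misprint of Remark 3.2 corrected, follow from the definition of the angles, one dimension count and the triangle inequality.
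- The single chain (3.1) proves the sine and cosine estimates with the original constants, with no smallness assumption on the perturbation.
- The estimates for one perturbed subspace can hold with equality, and their constants do not extend to the weak majorization bounds of [5].
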